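# Simulating Winnow by Sampling Only at Promotions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott showed that some of the Markov chains used to estimate Winnow's weighted sums can be skipped without changing its predictions. We show that all of them can be skipped on every trial that is not a promotion. We assume a fixed learning rate, a threshold at least the number of inputs, an example sequence fixed in advance, and independent samples from the chains' stationary distributions. If each example satisfies at most $2^n$ inputs and Winnow makes $u\ge1$ promotions, our simulation draws an expected total of $O\big(un\ln(2+u/n)\ln(1/\delta)/(\epsilon^2\ln n)\big)$ samples, whatever the number of trials. Given Winnow's past updates, it reproduces each prediction of relative margin $\epsilon$ with probability $1-\delta$. For $u=\lceil n^\kappa\rceil$ with fixed $\kappa>1$, and small $\epsilon\ge2^{-\sqrt n}$, this is optimal up to a constant factor among black-box simulations. We also give a variant of Winnow that keeps the order of its mistake bound for disjunctions while running one chain per promotion.

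**Keywords:** DNF, Winnow, Markov chain Monte Carlo, sample complexity

## 1. Introduction

Chawla et al. (2004) ran Winnow on exponentially many inputs by estimating each weighted sum with a sequence of Markov chains. Tao and Scott (2004, 2008) observed that a prediction is often determined before the sequence is finished. Their main result saves $|\ln(W_t/\theta)|$ chains on a trial with weighted sum $W_t$ and threshold $\theta$. The chains that remain can be as numerous as the mistakes made so far.

Estimating a single sum of this kind is now well understood. The best general method, due to Guo et al. (2026), takes $O(n\ln(2+u/n)\,\epsilon^{-2}\ln(1/\delta))$ samples per trial in our setting. Their lower bound shows that it is optimal for a single sum over a broad range of parameters. All these methods start afresh on every trial.

We consider the cost of a whole run. Our algorithm samples only when Winnow promotes, and on those trials it draws fewer samples than annealing does, by a factor of order $\ln n$. Over $\tau$ trials this improves the bound obtained from Guo et al. by a factor of order $(\tau/u)\ln n$. For polynomially many promotions the total is
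$$O\big(un\,\epsilon^{-2}\ln(1/\delta)\big).$$
For $u=\lceil n^\kappa\rceil$ with $\kappa>1$ we prove a matching lower bound, in a black-box model and for $\epsilon$ in the range stated above. Finally, we show that a learner which only has to match the order of Winnow's mistake bound needs far fewer samples.

Section 2 reviews related work and states our assumptions. Section 3 gives the simulation and Section 4 the lower bound. Section 5 describes the learner with one chain per promotion, and Section 6 concludes.

## 2. Related Work

### 2.1. Winnow with Exponentially Many Inputs

Let $\Omega$ be a set of $N$ inputs. The example of trial $t$ satisfies a nonempty set $\Omega_t\subseteq\Omega$ of known size at most $2^n$, where $n\ge2$. In DNF learning, $\Omega$ is the set of all terms over $n$ attributes.

Winnow (Littlestone, 1988) gives input $P$ the weight $w_t(P)=\alpha^{\varpi_t(P)}$, where $\varpi_t(P)$ is its number of promotions minus its number of demotions before trial $t$. It predicts 1 if and only if $W_t=\sum_{P\in\Omega_t}w_t(P)\ge\theta$. It promotes all of $\Omega_t$ after a false negative and demotes all of $\Omega_t$ after a false positive.

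Throughout, $\alpha>1$ is fixed and hidden constants may depend on it. We assume $\theta\ge N$, which includes the standard choice $\theta=N$. The labelled examples are arbitrary but fixed in advance. Call trial $t$ *$\epsilon$-separated* if
$$W_t\le(1-\epsilon)\theta\quad\text{or}\quad W_t\ge\theta/(1-\epsilon).$$
Chawla et al. use a margin condition of the same kind. Without one, exact simulation for DNF is #P-hard (Khardon et al., 2005).

The total weight starts at $N\le\theta$. A promotion adds less than $(\alpha-1)\theta$ to it, and a demotion removes at least $(1-1/\alpha)\theta$. Hence a run with $u$ promotions and $v$ demotions satisfies
$$v\le\alpha u+\alpha/(\alpha-1).\tag{1}$$

### 2.2. Annealing and the Reuse of Samples

For $\alpha'\in[1,\alpha]$, the chain $M_t(\alpha')$ has stationary distribution $\pi_{\alpha',t}(P)\propto(\alpha')^{\varpi_t(P)}$ on $\Omega_t$. A *sample* is an independent draw from such a distribution, or a uniform draw from $\Omega$. We count samples and make no claim about mixing times. If each draw is only within variation distance $\zeta$ of its target given the past, a coupling adds at most $\zeta$ times the expected number of draws to our failure probabilities.

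Estimating $W_t$ is an instance of estimating a ratio of partition functions. Let $q$ bound the logarithm of the ratio and $h$ the energy. Work of Bezáková et al. (2008), Štefankovič et al. (2009), Huber (2015) and Kolmogorov (2018) brought the cost down to $O(q\epsilon^{-2}\ln h)$ samples. Guo et al. (2026) attained this bound non-adaptively with a schedule of Harris et al. (2026), and proved it optimal when $\ln h\le q$.

Our estimator combines old samples by multiple importance sampling (Veach and Guibas, 1995), as do recycling methods in statistics (Cornuet et al., 2012; Karamanis and Seljak, 2024). Feng et al. (2019) maintain samples of a changing graphical model. Replacing a large-margin vote by a sample of voters is familiar from Schapire et al. (1998). Our contribution is a rule for dividing Winnow's weight among past samples, together with a proof that the resulting cost is optimal.

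## 3. Estimating Weighted Sums over a Whole Run

### 3.1. Tao and Scott's Solution

Let $m_t$ be the number of updates before trial $t$, or 1 if there were none. Chawla et al. space their learning rates by factors of $1+1/m_t$, so they run $r_t-1\ge m_t\ln\alpha$ chains. Tao and Scott run these chains in an optimal order and stop once the prediction is determined. Their Theorem 7 bounds the number needed by $r_t-1-|\ln(W_t/\theta)|$. For a sum within a constant factor of $\theta$, this bound is still of order $m_t$, even when Winnow predicts correctly.

### 3.2. What Does One Annealing Pass Cost?

We need an unbiased estimate of $W_t$ with bounded relative variance. The following lemma is the argument of Guo et al. (2026), adapted to run from the uniform distribution.

**LEMMA 1.** *With one sample from each of $k_t\le1+(n+1)\ln(1+m_t\ln\alpha/n)$ chains $M_t(\alpha')$, we can form a random variable $X\ge0$ with $\mathbb EX=W_t$ and $\mathbb EX^2\le6W_t^2$.*

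*Proof.* Let $k=k_t$ be the least integer with $\sum_{i=0}^{k-1}(1+1/n)^i\ge m_t\ln\alpha$. Since $\ln(1+1/n)\ge1/(n+1)$, it satisfies the stated bound. Choose $\Delta_0\le1/m_t$ so that the steps $\Delta_i=\Delta_0(1+1/n)^i$, $0\le i<k$, sum to $\ln\alpha$. Put $\beta_0=0$ and $\beta_{i+1}=\beta_i+\Delta_i$. Draw $P_i$ from $M_t(e^{\beta_i})$ and set
$$X=|\Omega_t|\exp\Big(\sum_{i=0}^{k-1}\Delta_i\varpi_t(P_i)\Big).$$
The expectations of the factors telescope, so $\mathbb EX=W_t$.

Let $\varpi^*$ be the maximum of $\varpi_t$ on $\Omega_t$, and let $z(\beta)=\ln\sum_{P\in\Omega_t}e^{\beta(\varpi_t(P)-\varpi^*)}$. On $[0,\infty)$ this function is convex, with $0\le z\le n\ln2$ and $-m_t\le z'\le0$. Independence gives
$$\ln\frac{\mathbb EX^2}{W_t^2}=\sum_{i=0}^{k-1}\big[z(\beta_i)-2z(\beta_{i+1})+z(\beta_{i+1}+\Delta_i)\big].$$
Write $b_i=z(\beta_i)-z(\beta_{i+1})$. By convexity, term $i$ is at most $b_i-\frac n{n+1}b_{i+1}$ when $i<k-1$. The last term is at most $b_{k-1}$. The sum is therefore at most
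$$b_0+\frac1{n+1}\sum_{i\ge1}b_i\le1+\ln2<\ln6.\qquad\square$$

### 3.3. Our Solution

Two facts guide the algorithm. First, new weight is created only by promotions, and a promoted set weighs less than $\theta$. So samples kept from the promotions describe later sums at the scale of $\theta$. Second, an input that has been promoted $J$ times has been measured on $J$ independent occasions. If we divide its weight among those occasions, each measurement may have $J$ times the usual variance.

For $0<\epsilon,\delta\le1/2$, set
$$J=1+\lfloor\tfrac12\log_\alpha n\rfloor,\qquad\rho=\frac{96}{J\epsilon^2},\qquad S=\Big\lceil\frac{16(1+6/\rho)\alpha^J}{\epsilon^2}\Big\rceil,\qquad R=\lceil4\ln(1/\delta)\rceil.$$
Introduce an index 0 with $\Omega_0=\Omega$, $w_0\equiv1$ and $W_0=N$. Let $\mathcal S_t$ consist of 0 and the promotion trials before $t$.

Suppose $P$ was promoted $\ell$ times before trial $t$. We assign it *shares* $\sigma_{t,s}(P)$, $s\in\mathcal S_t$. Each of its latest $\min(\ell,J)$ promotions gets share $1/J$, index 0 gets $1-\min(\ell,J)/J$, and all other indices get 0. The shares sum to 1. Define
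$$F_{t,s}(P)=\mathbf 1[P\in\Omega_t]\;\sigma_{t,s}(P)\,\frac{w_t(P)}{w_s(P)}.$$
This can be computed from the examples that $P$ satisfies. The algorithm is given in Table I.

**Table I.** Simulation of Winnow. Run $R$ independent copies. Let $\hat W_t$ be a median of their values $V_t$, and predict 1 if and only if $\hat W_t\ge\theta$.

> 1. Initially, set $Y_0=N$ and store $S$ uniform samples from $\Omega$ as batch 0.
> 2. On trial $t$, let $\bar F_{t,s}$ be the mean of $F_{t,s}$ over batch $s$, and return $V_t=\sum_{s\in\mathcal S_t}Y_s\bar F_{t,s}$.
> 3. If trial $t$ is a promotion, do the following with the weights from before the update.
>    - Generate a Poisson$(\rho)$ number of independent copies of $X$ from Lemma 1. Let $Y_t$ be their sum divided by $\rho$.
>    - Store $S$ further samples from $M_t(\alpha)$ as batch $t$.

We first suppose that after each trial the algorithm is told which update Winnow made. Corollary 3 removes this assumption for separated runs.

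**THEOREM 2.** *Let $\theta\ge N$, and fix an example sequence of any length on which Winnow makes $u\ge1$ promotions. The algorithm of Table I, given Winnow's past updates, has the following properties.*

1. *For each $t$, $\Pr\big[|\hat W_t-W_t|<\epsilon\max(W_t,\theta)\big]\ge1-\delta$. In particular, it agrees with Winnow on each $\epsilon$-separated trial with probability at least $1-\delta$.*
2. *It uses $O(n\ln(2+u/n))$ distinct chains on each promotion and none on any other trial.*
3. *Its expected total number of samples is*
$$O\Big(\frac{un\ln(2+u/n)}{\epsilon^2\ln n}\,\ln\frac1\delta\Big).$$

*Proof.* Fix $t$ and one copy. The weights and shares are deterministic. All the variables $Y_s$ and $\bar F_{t,s}$ are independent. Put
$$\mu_s=\sum_{P\in\Omega_t}\sigma_{t,s}(P)\,w_t(P).$$
Then
$$\sum_{s\in\mathcal S_t}\mu_s=W_t,\qquad\text{and}\qquad\mu_s\le W_t/J\ \text{ for }s\ne0.\tag{2}$$

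If $\sigma_{t,s}(P)>0$, then $P\in\Omega_s$, and $P$ was promoted at most $J$ times on trials $s,\dots,t-1$. The first fact gives $\mathbb E\bar F_{t,s}=\mu_s/W_s$. The second gives $0\le F_{t,s}\le\alpha^J$, so
$$\mathbb E\bar F_{t,s}^2\le\frac{\mu_s^2}{W_s^2}+\frac{\alpha^J\mu_s}{SW_s}.$$
For $s\ne0$, Lemma 1 and the moments of a compound Poisson sum give $\mathbb EY_s=W_s$ and $\mathbb EY_s^2\le(1+6/\rho)W_s^2$. Since $Y_0=W_0$, it follows that $\mathbb EV_t=W_t$.

A promotion trial $s$ has $W_s<\theta$. Using (2) and $6/\rho=J\epsilon^2/16$, we get
$$\operatorname{Var}(Y_s\bar F_{t,s})\le\frac6\rho\mu_s^2+\Big(1+\frac6\rho\Big)\frac{\alpha^J\theta\mu_s}S\le\frac{\epsilon^2}{16}(W_t+\theta)\mu_s.$$
The final bound also holds for $s=0$, where the variance is at most $\alpha^JN\mu_0/S\le\epsilon^2\theta\mu_0/16$. Summing over $s$,
$$\operatorname{Var}V_t\le\frac{\epsilon^2}{16}(W_t+\theta)W_t\le\frac{\epsilon^2}8\max(W_t,\theta)^2.$$
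By Chebyshev's inequality, one copy errs by $\epsilon\max(W_t,\theta)$ or more with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $e^{-9R/32}\le\delta$. On a separated trial $|W_t-\theta|\ge\epsilon\max(W_t,\theta)$, so part 1 follows.

By (1), $m_t=O(u)$, and hence $k_t=O(n\ln(2+u/n))$. All copies use the same $k_t+1$ learning rates, which proves part 2.

Initialization takes $RS$ samples, and a promotion takes $R(\rho k_t+S)$ in expectation. Here $\rho=O(1/(\epsilon^2\ln n))$ and $S=O(\epsilon^{-2}\sqrt n\ln n)=O(n/(\epsilon^2\ln n))$. This proves part 3. $\square$

**COROLLARY 3.** *Suppose in addition that there are $\tau$ trials, all $\epsilon$-separated. Run Table I with $\delta/\tau$ in place of $\delta$, letting its own predictions determine the updates. With probability at least $1-\delta$, its run coincides with the one analysed in Theorem 2, and it makes exactly Winnow's predictions.*

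*Proof.* Give the two versions the same random choices. They coincide until the first prediction that differs from Winnow's. Now apply part 1 and a union bound. $\square$

For example, take a $K$-term DNF over $n$ Boolean attributes, with $\theta=N=3^n$. Each promotion raises a target term of weight below $\theta$, and target terms are never demoted. So $u=O(Kn)$, and the entire run uses $O(Kn^2\ln(2+K))$ chains.

A prediction needs one membership test per stored sample, or at most $(u+1)RS$ tests, provided each sample keeps its update counts. Also, $\theta\ge N$ can be weakened to $\theta\ge2^n$ in part 1. Replace batch 0 on trial $t$ by $S$ uniform draws from $\Omega_t$, and replace $Y_0$ by $|\Omega_t|$. The variance calculation is unchanged, and for DNF these draws need no Markov chain.

## 4. Can Fewer Samples Suffice?

A *black-box simulator* knows $n$, $N$, $\theta$, $\alpha$, the sizes of $\Omega_1,\dots,\Omega_t$, and the past labels and updates. At trial $t$ it may adaptively choose

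- a set $A\in\{\Omega,\Omega_1,\dots,\Omega_t\}$,
- a time $s\le t$, and
- a learning rate $\alpha'\in[1,\alpha]$,

and draw $P\in A$ with probability proportional to $(\alpha')^{\varpi_s(P)}$. About a sampled input it learns only which examples it satisfies, as those examples arrive. This model contains Tao and Scott's algorithm, the annealing methods of Section 2.2, and Table I.

Fix $\kappa>1$. In this section constants may also depend on $\kappa$, and $n$ is large. Set
$$u=\lceil n^\kappa\rceil,\qquad h=\lfloor u/4\rfloor,\qquad a=\lfloor n/(2\log_2h)\rfloor,\qquad B=\ln\alpha.$$
For each *level* $y\in\{n,\dots,h\}$, let $c_y=y^a$ and $\nu_\beta(y)\propto c_ye^{-\beta y}$. Note that $a=\Theta(n/\ln n)$, $n^a=2^{\Theta(n)}$ and $h^a\le2^{n/2}$.

We first perturb the counts $c_y$ in a way that changes a weighted sum but is hard to detect at every learning rate. The idea of a logarithmic perturbation is taken from the lower bound of Guo et al. (2026).

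**LEMMA 4.** *Let $2^{-\sqrt n}\le\epsilon\le1/12$. There are integers $d_y$ with $\sum_yd_y=0$ such that $\psi(y)=d_y/c_y$ satisfies*
$$|\psi|\le6\epsilon,\qquad\mathbb E_{\nu_B}\psi\ge4\epsilon,\qquad\max_{0\le\beta\le B}\operatorname{Var}_{\nu_\beta}\psi=O\Big(\frac{\epsilon^2}{n\ln n}\Big).$$

*Proof.* We use the inequality of Brascamp and Lieb (1976): if $Y$ has density proportional to $e^{-U}$ on an interval and $U''>0$, then $\operatorname{Var}f(Y)\le\mathbb E[f'(Y)^2/U''(Y)]$ for smooth $f$. Taking $U(y)=\beta y-a\ln y$ on $[n,h+1]$ gives $\operatorname{Var}\ln Y\le1/a$.

This density varies by a factor of at most $e\alpha$ on each unit interval. So $\nu_\beta$ is pointwise within a constant factor of the law of $\lfloor Y\rfloor$. Also $|\ln Y-\ln\lfloor Y\rfloor|\le1/n$. Hence $\operatorname{Var}_{\nu_\beta}\ln y=O(1/a)$.

Let $\Gamma=\mathbb E_{\nu_0}\ln y-\mathbb E_{\nu_B}\ln y$. The law $\nu_0$ stochastically dominates the uniform law on $\{1,\dots,h\}$, so $\mathbb E_{\nu_0}\ln y\ge\ln h-1$. For $y\ge2a/B$ we have $\nu_B(y+1)/\nu_B(y)\le e^{-B/2}$. Thus $\mathbb E_{\nu_B}y=O(n)$, and Jensen's inequality gives $\mathbb E_{\nu_B}\ln y\le\ln n+O(1)$. Therefore $\Gamma=\ln(h/n)-O(1)=\Theta(\ln n)$.

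Put $\varphi(y)=5\epsilon(\mathbb E_{\nu_0}\ln y-\ln y)/\Gamma$. Then $\sum_yc_y\varphi(y)=0$, $\mathbb E_{\nu_B}\varphi=5\epsilon$ and $|\varphi|\le(5+o(1))\epsilon$. Its variance under $\nu_\beta$ is $O(\epsilon^2/(a\Gamma^2))=O(\epsilon^2/(n\ln n))$.

Finally, set $d_y=\lfloor c_y\varphi(y)\rfloor$ for $y>n$, and choose $d_n$ to make the sum zero. Then $|\psi-\varphi|\le h/n^a\le\epsilon/n$, and the three claims follow. $\square$

We now make Winnow pose a new problem of this kind every $O(\ln n)$ promotions, in such a way that old samples are of little help.

**THEOREM 5.** *Fix $\alpha>1$ and $\kappa>1$. There are $c,\epsilon_0>0$ such that the following holds for all large $n$, $u=\lceil n^\kappa\rceil$, $2^{-\sqrt n}\le\epsilon\le\epsilon_0$ and $0<\delta\le1/4$. Suppose that on every run with $\theta=N$ and at most $u$ promotions, a black-box simulator agrees with Winnow on each $\epsilon$-separated trial with probability at least $1-\delta$. Then on some such run its expected number of samples is at least*
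$$c\,un\,\epsilon^{-2}\ln(1/\delta).$$
*This run has $N=2^{\Theta(n)}$ and at most $2u$ trials, all $\epsilon$-separated. It is labelled by a disjunction of $O(u/n)$ inputs.*

*Proof.* **The base instance.** Define
$$L=u^2,\qquad e_1=\lceil\log_\alpha2^n\rceil,\qquad e_2=\lceil\log_\alpha L\rceil,\qquad Q=\lfloor u/(4e_2)\rfloor,$$
$$Z=\sum_yc_y\alpha^{-(y-n)},\qquad W^*=\alpha^{e_1+e_2}Z,\qquad\theta=\lceil W^*/(1-\epsilon)\rceil.$$
Then $2^n\le W^*\le\theta\le2^{O(n)}$. Also $Q=\Theta(u/\ln n)$, so $Q\ge n\ln n$.

Instance $I_0$ has $L$ disjoint groups $G_1,\dots,G_L$, each with $c_y$ inputs of level $y$. It also has $b=O(1)$ *ballast* inputs, where $b$ and an integer $e_0=O(n)$ satisfy
$$\alpha^{1/3}\theta\le b\alpha^{e_0}\le\alpha^{2/3}\theta.$$
To find them, take the largest $e_0$ for which the permitted interval for $b$ has length at least 1.

For $1\le i\le h$, let $D_i$ contain, from every group, the levels $y$ with
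$$\lfloor i(y-n)/h\rfloor>\lfloor(i-1)(y-n)/h\rfloor.$$
The trials come in four stages.

1. There are $e_0$ positive trials on the ballast.
2. For $i=1,\dots,h$, there is a negative trial on $D_i$ together with the ballast, followed by a positive trial on the ballast.
3. There are $e_1$ positive trials on the union of the groups.
4. For $j=1,\dots,2Q$, *epoch $j$* consists of $e_2$ positive trials on $G_j$, followed by a negative trial on $G_j$ called *test $j$*.

At most $3u/4+O(n)\le u$ trials are positive, and there are at most $2u$ trials in all.

Split the positive trials into consecutive blocks of length $\lfloor(a/2)\log_\alpha n\rfloor=\Theta(n)$, the last possibly shorter. For each block add a *target* input satisfied by exactly the trials of that block. The disjunction of these $O(u/n)$ inputs gives the labels, and each always has weight at most $n^{a/2}=o(\theta)$. So far there are at most $Lh^{a+1}+b+u\le2^n$ inputs. Pad with inputs that are never satisfied until $N=\theta$.

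**The alternatives.** For $Q<j\le2Q$, instance $I_j$ is the same except that $G_j$ has $c_y+d_y$ inputs of level $y$ and $G_L$ has $c_y-d_y$. Group sizes and level totals are unchanged. So every $|\Omega_t|$ is the same as in $I_0$.

**Winnow's behaviour.** Take $\epsilon_0\le1/12$ small enough in terms of $\alpha$. The following holds in every instance, by induction over the trials.

- Positive trials in stages 1 and 2 have sums at most $(\alpha^{-1/3}+o(1))\theta$. Negative trials in stage 2 have sums at least $\alpha^{1/3}\theta$.
- After round $i$ of stage 2, level $y$ has weight $\alpha^{-\lfloor i(y-n)/h\rfloor}$.
- Apart from the target input, sums in stage 3 are at most $L\alpha^{e_1-1}Z\le W^*/\alpha$. Those of positive trials in stage 4 are at most $(1+6\epsilon)W^*/\alpha$.

Thus all trials other than tests are $\epsilon$-separated mistakes. Each test has sum $W^*\le(1-\epsilon)\theta$, with one exception. Test $j$ in $I_j$ has sum
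$$W^*(1+\mathbb E_{\nu_B}\psi)\ge(1+4\epsilon)W^*\ge\theta/(1-\epsilon).$$
Here we used $(1-\epsilon)^{-2}\le1+3\epsilon$ and $\epsilon W^*\ge2$. So $I_0$ and $I_j$ have the same updates before test $j$, and Winnow predicts differently on that test.

**The information in one sample.** We may reveal the *type* of each sample: its group and level, or which target input it is, or that it is ballast or padding. The type determines all memberships.

Consider a request made before the prediction on test $j$. Let $p$ and $p'$ be the laws of the type in $I_0$ and $I_j$. Then $p'\propto p\,(1+g)$, where $g=\psi$ on $G_j$, $g=-\psi$ on $G_L$, and $g=0$ elsewhere. Since $|g|\le1/2$, Taylor's theorem gives
$$\mathrm{KL}(p\|p')=\ln(1+\mathbb E_pg)-\mathbb E_p\ln(1+g)\le2\operatorname{Var}_pg.$$
This is zero unless the requested set $A$ meets $G_j\cup G_L$. There are two ways in which it can do so.

*Case 1: $A$ is $\Omega$ or comes from stage 2 or 3.* Then $A$ contains the same levels from every group, and $\operatorname{Var}_pg\le36\epsilon^2p(G_j\cup G_L)$. In $I_0$, at every time, the weight of a given level is nonincreasing in the group index. Hence $p(G_j\cup G_L)\le2/Q\le2/(n\ln n)$. Before epoch $j$, the groups $G_j,\dots,G_L$ have always had identical weights, and so $p(G_j\cup G_L)\le2/(L-2Q)\le4/L$.

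*Case 2: $A$ is $G_j$, possibly with one target input.* This request is unavailable before epoch $j$. Write $\alpha'=e^\beta$. Conditional on $G_j$, level $y$ has probability proportional to $c_ye^{-\beta\lfloor i(y-n)/h\rfloor}$ for some $0\le i\le h$. This probability is at most $\alpha\nu(y)$, where $\nu=\nu_{\beta i/h}$. Level $n$ has $n^a$ inputs and is never demoted, so the target input has probability at most $n^{-a/2}$. By Lemma 4,
$$\operatorname{Var}_pg\le\mathbb E_p(g-\mathbb E_\nu\psi)^2\le\alpha\operatorname{Var}_\nu\psi+36\epsilon^2n^{-a/2}=O\Big(\frac{\epsilon^2}{n\ln n}\Big).$$

In summary, a sample has divergence $O(\epsilon^2/L)$ before epoch $j$, and $O(\epsilon^2/(n\ln n))$ during it.

**Summing over the tests.** Let $T$ be the expected total number of samples in $I_0$, which we may assume finite. Let $T_j$ be the expected number drawn in $I_0$ between the arrival of the first example of epoch $j$ and the prediction on test $j$.

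The simulator predicts 1 on test $j$ with probability at most $\delta$ in $I_0$, and at least $1-\delta$ in $I_j$. The data processing inequality and the chain rule for divergence give, for a constant $C$,
$$\frac14\ln\frac1\delta\le(1-2\delta)\ln\frac{1-\delta}\delta\le C\epsilon^2\Big(\frac{T_j}{n\ln n}+\frac TL\Big).$$
Sum over the $Q$ values of $j$. Since $\sum_jT_j\le T$ and $Q/L\le1/(n\ln n)$,
$$T\ge\frac{Qn\ln n}{8C\epsilon^2}\ln\frac1\delta.$$
As $Q\ln n=\Theta(u)$, the theorem follows. $\square$

In this range $\ln(2+u/n)=\Theta(\ln n)$, so Theorems 2 and 5 match up to a constant factor. The inputs in Theorem 5 form a general set system. The theorem does not rule out better algorithms that exploit the structure of DNF terms.

## 5. An Extension: One Chain per Promotion

Suppose we want only Winnow's mistake bound, and not its particular predictions. Then we can dispense with annealing and with the margin condition. The idea is to treat every promoted set as if it weighed exactly $N$. This overestimates the weights, which keeps promotions safe.

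Table II gives the learner. It is related to sampling from multiplicative weights in covering problems (Clarkson, 1995; Alon et al., 2009; Gupta et al., 2021). Unlike Winnow, it demotes on every negative example, so evaluating a weight requires a scan of all past negative examples. In this section $w_t$, $W_t$ and $M_t(\alpha)$ refer to its own updates.

**Table II.** A learner with one chain per promotion and parameter $\lambda>0$.

> 1. Start with a multiset $H$ of Poisson$(\lambda)$ uniform samples from $\Omega$.
> 2. On trial $t$, let $C_t$ be the number of members of $H$ in $\Omega_t$. Predict 1 if and only if $C_t\ge\lambda/2$.
> 3. If the label is 0, delete each member of $H$ in $\Omega_t$ independently with probability $1-1/\alpha$, and demote $\Omega_t$.
> 4. After a false negative, delete all members of $H$ in $\Omega_t$. Insert Poisson$(\alpha\lambda)$ samples from $M_t(\alpha)$, and then promote $\Omega_t$.

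The promotions now depend on the stored samples. We control this dependence with the inequality of Harris (1960): an increasing event and a decreasing event of independent real random variables are nonpositively correlated.

**LEMMA 6.** *For each $t$, the probability that trial $t$ is the first promotion with $W_t\ge N$ is at most $e^{-\lambda/8}$.*

*Proof.* Fix a set $\mathcal S$ of positive trials before $t$. Consider the *forced run* that executes step 4 on exactly the trials in $\mathcal S$, whatever it predicts. Its weights are deterministic.

Mark each sample with its insertion time, its input, and the outcomes of its deletion coins for all negative trials before $t$, tossed in advance. The numbers of samples with the different marks are independent Poisson variables. For each $r\le t$, the count $C_r$ is the sum of these variables over a deterministic set $E_r$ of marks.

Define the events
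$$\mathcal D=\{C_r<\lambda/2\text{ for all }r\in\mathcal S\},$$
$$\mathcal I=\{C_r\ge\lambda/2\text{ for all positive trials }r<t\text{ outside }\mathcal S\}.$$
Couple the real and forced runs until their decisions differ. The real promotion set before $t$ equals $\mathcal S$ exactly when $\mathcal D\cap\mathcal I$ holds in the forced run, and then the two runs have the same $C_t$.

Samples counted at a trial in $\mathcal S$ are deleted on that trial. So $E_t$ is disjoint from $E^*=\bigcup_{r\in\mathcal S}E_r$. Condition on the variables indexed by $E^*$. This determines $\mathcal D$ and leaves the law of $C_t$ unchanged. In the remaining variables, $\mathcal I$ is increasing and $\{C_t<\lambda/2\}$ is decreasing. Applying Harris's inequality and averaging, we get
$$\Pr[\mathcal D\cap\mathcal I\cap\{C_t<\lambda/2\}]\le\Pr[\mathcal D\cap\mathcal I]\,\Pr[C_t<\lambda/2].\tag{3}$$

Now suppose that $\mathcal S$ gives $W_s<N$ for all $s\in\mathcal S$, and $W_t\ge N$. If $P$ was last promoted at trial $s$, its expected multiplicity in $H$ at trial $t$ of the forced run is $\lambda w_t(P)/W_s$. If it was never promoted, this expectation is $\lambda w_t(P)/N$. So $C_t$ is Poisson with mean at least $\lambda W_t/N\ge\lambda$, and $\Pr[C_t<\lambda/2]\le e^{-\lambda/8}$.

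Sum (3) over all such $\mathcal S$. The factors $\Pr[\mathcal D\cap\mathcal I]$ are probabilities of disjoint events of the real run, so they sum to at most 1. $\square$

**THEOREM 7.** *Let $N\ge2$, and fix $\tau$ examples labelled by a disjunction of $K\ge1$ inputs. Take $\lambda=\frac{16\alpha}{\alpha-1}\ln\frac{3(\tau+1)}\delta$, where $0<\delta\le1/2$. With probability at least $1-\delta$, the learner of Table II makes $O(K\ln N)$ mistakes, runs at most $K\lceil\log_\alpha N\rceil$ chains, and draws $O(K\ln N\ln(\tau/\delta))$ samples in total.*

*Proof.* Consider three kinds of failure.

- A given trial is the first promotion with $W_t\ge N$. By Lemma 6, this has probability at most $e^{-\lambda/8}$.
- A given insertion step adds more than $2\alpha\lambda$ samples. By a Chernoff bound, this has probability at most $e^{-\alpha\lambda/3}$.
- A given trial is a false positive that deletes fewer than $(1-1/\alpha)\lambda/4$ samples. By a Chernoff bound, this has probability at most $e^{-(1-1/\alpha)\lambda/16}$.

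Each bound is at most $\delta/(3(\tau+1))$, so with probability at least $1-\delta$ no failure occurs.

In that case every promotion multiplies by $\alpha$ the weight of some target input whose weight is below $N$. Target inputs are never demoted. So the number of promotions is $u\le K\lceil\log_\alpha N\rceil$, and each uses one chain. At most $2\alpha\lambda(u+1)$ samples are ever inserted. Counting deletions, there are at most $8\alpha^2(u+1)/(\alpha-1)$ false positives. $\square$

On the instance of Theorem 5 we have $K\ln N=O(u)$. For constant $\epsilon$ and $\delta$, reproducing Winnow's predictions there costs $\Omega(un)$ samples, whereas Table II makes $O(u)$ mistakes with $O(u\ln n)$ samples.

## 6. Conclusions and Future Work

Under the assumptions of Section 2, Winnow can be simulated with Markov chains on its promotion trials alone. For $u=\lceil n^\kappa\rceil$ promotions with $\kappa>1$, and accuracy in the range of Theorem 5, the black-box cost of a run is $\Theta(un\,\epsilon^{-2}\ln(1/\delta))$ samples, where $\delta$ is the failure probability per trial. Keeping only the order of the mistake bound takes one chain per promotion.

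We have not determined the optimal cost for superpolynomial $u$, or the least number of distinct chains per promotion. It also remains open whether the structure of DNF terms allows a cheaper simulation, and whether our bounds hold for examples chosen in response to the simulator's random choices.
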